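# The price of real-time play in competitive mobility-on-demand systems: a tight law on every network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies vehicle-sharing companies that jointly serve an arbitrary time-varying demand on a network of $n$ stations. We ask how much they lose by playing an instantaneous game at each moment instead of the infinite-horizon game with the demand known in advance. Suppose that real-time play may use $\lambda$ times the per-station storage of a clairvoyant plan. For quadratic costs and $1\le\lambda\le n$, we prove that the minimax loss, relative to the peak cost of instantaneous vehicle balance, is of order $\min\{1,(\ln n/\lambda)^2\}$. Both bounds hold with absolute constants on every large connected network. For $\lambda=o(\ln n)$, instantaneous balance is asymptotically minimax optimal. Beyond this threshold, the optimal order is attained by a real-time game whose prices come from divisible sandpiles, and its outcome is an approximate equilibrium against all clairvoyant coalitions.

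## I. Introduction

In a mobility-on-demand (MoD) system, one-way trips drain some stations and fill others, so companies must pay to move empty vehicles. A company that knew the future demand could spread these transfers over time and let its parked vehicles absorb the difference.

Zhu and Frazzoli [1] model several companies that share the task of regulating the user queues. Their *real-time game* replaces the infinite-horizon game by instantaneous games in which each fleet is kept exactly balanced, and it needs no forecast. This leaves open how far real-time play is from an equilibrium of the infinite-horizon game, and whether a better real-time game exists. We answer both questions.

*Literature review.* Rebalancing by a single company is studied in [2]. The standard forecast-free method for networks with storage is backpressure [3], which prices each station by its own inventory. Its variants have guarantees for storage networks with independent disturbances [4], closed networks with stochastic demand [5], and arbitrary demand against a benchmark with fixed lookahead [6]. Balancing rules compete with offline routing schedules when buffers are enlarged by a factor that grows polynomially with the network [7], [8]. Logarithmic buffer bounds are known for local forwarding on a line, without costs [9].

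Our problem can also be viewed as chasing translates of a box under a squared movement cost. For unsquared costs, general convex body chasing has a competitive ratio polynomial in the dimension [10]. Logarithmic ratios are known for positive bodies in $\ell_1$ with slack [11].

We borrow several tools. The divisible sandpile and its obstacle problem are due to Levine and Peres [12]. Exponential potentials appear in [7]. Our lower bound draws on the escalating prices of one-way trading [13] and the inverse-square buffer law of Berry and Gallager [14]. Averaging over resource levels follows Young [15].

*Contributions.* We determine the price of real-time play, up to absolute constants, on each individual network (Theorem 5.1). The topology turns out not to matter: paths, grids, stars and complete graphs all have their threshold at a storage ratio of order $\ln n$. Below it, no causal policy asymptotically improves on the instantaneous balance of [1] in the worst case. Above it, a new memoryless pricing rule attains the optimal order (Theorem 4.1), whereas linear backpressure can require a ratio of order $n$. The rule rests on a sensitivity estimate for sandpiles that loses nothing with the size of the network. We also treat deviations with equal storage and fleets without parking limits.

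## II. Problem formulation

Table I lists the main symbols.

**Table I. Basic notations**

| Symbol | Meaning |
|---|---|
| $\beta^{[i]}_\kappa$ | delivery rate of player $i$ at station $\kappa$ |
| $\alpha^{[i]}_{\kappa\kappa'}$ | rate of empty transfers from $\kappa$ to $\kappa'$ |
| $x^{[i]}_\kappa$ | vehicles at $\kappa$ minus their initial number |
| $U_\kappa$ | required total delivery rate |
| $b$, $B=\lambda b$ | storage of clairvoyant and of real-time play |
| $W$ | bound on the imbalance caused by users |

### A. Model

The stations form a connected simple graph $\mathcal G=(\mathbb S,\mathcal E)$ with $n\ge2$ vertices and Laplacian $L$. Let $\mathbb H\subset\mathbb R^{\mathbb S}$ be the space of zero-sum vectors. For $p\in\mathbb R^{\mathbb S}$ and $w\in\mathbb H$, put
$$\|p\|_L^2=\langle p,Lp\rangle,\qquad \|w\|_*^2=\langle w,L^\dagger w\rangle .$$
Then $\langle p,w\rangle\le\|p\|_L\|w\|_*$, and $\|w\|_*$ is the least Euclidean norm of a flow with divergence $w$. Routing along a spanning tree gives
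$$\|w\|_*\le\tfrac12 n^{3/2}\|w\|_\infty. \tag{1}$$

*1) The user queueing network.* The players $V=\{1,\dots,N\}$ regulate the user queues by meeting the shared constraint
$$\sum_{i\in V}\beta^{[i]}(t)=U(t). \tag{2}$$
The command $U$ may come from the queue regulator of [1, Sec. III-A]. Under (2), the user queues do not depend on how $U$ is split. We therefore treat $U$ as an exogenous measurable signal.

*2) The vehicle queueing network.* A fraction $a_{\kappa\kappa'}$ of the users at $\kappa$ travel to the neighbor $\kappa'$. Player $i$ chooses $z^{[i]}=(\beta^{[i]},\alpha^{[i]})$ with $0\le\beta^{[i]}\le\beta^{[i]}_{\max}$ and $\alpha^{[i]}\ge0$. Its inventory obeys $\dot x^{[i]}=Mz^{[i]}$ with $x^{[i]}(0)=0$, where
$$\langle p,Mz\rangle=\sum_{(\kappa,\kappa')}(a_{\kappa\kappa'}\beta_\kappa+\alpha_{\kappa\kappa'})(p_{\kappa'}-p_\kappa).$$
The sum runs over ordered pairs of neighbors. The Cauchy–Schwarz inequality gives
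$$|\langle p,Mz\rangle|\le2\|p\|_L\|z\|_2. \tag{3}$$
We write $w(\beta)=M(\beta,0)$ for the imbalance caused by users.

A player *uses storage $b$* if $\|x^{[i]}(t)\|_\infty\le b$ for all $t$. This corresponds to $b$ initial vehicles and $2b$ parking spaces per station. The instantaneous balance of [1] is the case $b=0$.

*3) The player network.* The net cost rate of player $i$ is
$$f_i(z^{[i]})=\sum_{(\kappa,\kappa')}\mathcal C_i(\alpha^{[i]}_{\kappa\kappa'})-\sum_\kappa\mathcal B_i(\beta^{[i]}_\kappa).$$
A *plan* is a locally integrable trajectory of feasible decisions satisfying (2).

### B. Our objective

**Definition 2.1.** A plan $z$ is a *$(\delta,b)$-equilibrium* if
$$\sum_{i\in I}\int_0^T\big(f_i(z^{[i]})-f_i(\hat z^{[i]})\big)\,dt\le\delta|I|T$$
for every $T>0$, every coalition $I\subseteq V$, and every plan $\hat z$ that agrees with $z$ outside $I$ and in which the members of $I$ use storage $b$.

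The deviation $\hat z$ may depend on the entire future. Singletons give an open-loop Nash condition, and $I=V$ gives social optimality.

To measure the best possible $\delta$, consider one player with $\mathcal C(\alpha)=\alpha^2$. Then (2) fixes the deliveries. If the routing fractions are irreducible and $\beta_{\max}$ is large enough, any given bounded set of imbalances in $\mathbb H$ is generated by feasible commands. Thus a *demand* is a measurable $w:[0,\infty)\to\mathbb H$ with $\|w(t)\|_*\le W$, and following a trajectory $x$ costs $\|w-\dot x\|_*^2$ per unit time.

Trajectories are absolutely continuous, lie in $\mathbb H$ and start at $0$. A *policy* maps demands to trajectories so that $x(t)$ depends only on the demand before $t$.

**Definition 2.2.** The *price of real-time play* is
$$R(\mathcal G,\lambda)=\inf_{\text{policies}}\ \sup_{w,\hat x}\ \limsup_{T\to\infty}\frac1{W^2T}\int_0^T\big(\|w-\dot x\|_*^2-\|w-\dot{\hat x}\|_*^2\big)\,dt,$$
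where the policy uses storage $\lambda b$ and the trajectory $\hat x$ uses storage $b$.

**Remark 2.1.** Rescaling time and mass shows that $R$ does not depend on $b$ or $W$. The zero demand gives $R\ge0$, and instantaneous balance gives $R\le1$. By convexity, a randomized policy is no better than its mean.

### C. Assumptions

**Assumption 2.1.** The functions $\mathcal C_i$ and $-\mathcal B_i$ are differentiable and $\rho$-strongly convex, and $0\le\mathcal C_i'(\alpha)\le c_0+\sigma\alpha$ for $\alpha\ge0$.

**Assumption 2.2.** At each time (2) is feasible, and every feasible split satisfies $\|w(\beta^{[i]})\|_*+c_0\sqrt{|\mathcal E|}/\sigma\le W$ for all $i$, where $W>0$ is known.

These assumptions imply $\sigma\ge\rho$. Balancing a fleet by the least-norm flow adds at most
$$c_0\sqrt{|\mathcal E|}\,\|w\|_*+\tfrac\sigma2\|w\|_*^2\le\tfrac\sigma2W^2 \tag{4}$$
to the cost rate of making no transfers. Unlike [1], we do not bound the variation of the demand, and we place neither a cap nor a positive lower bound on transfers.

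## III. Preliminaries

This section constructs prices that barely change when the inventory of any clairvoyant plan is subtracted from the true inventory. We repeatedly use that
$$\langle p,Lq\rangle\le0\quad\text{if }p,q\ge0\text{ have disjoint supports.} \tag{5}$$

### A. Sandpile odometers

For $x\in\mathbb H$ and $s>0$, define
$$\phi_s(x)=\max_{p\ge0}\Big\{\langle x-s\mathbf 1,p\rangle-\tfrac12\|p\|_L^2\Big\}. \tag{6}$$
The maximizer $p_s(x)$ is the odometer of a divisible sandpile [12]. If every station holding more than $s$ repeatedly shares its excess equally among its neighbors, then $p_s(x)$ records how much each station sends along each of its edges. Let $A_s(x)$ be its support.

**Lemma 3.1.** The following properties hold.

- **(P1)** The maximizer is unique, vanishes at some station, and is continuous in $(x,s)$. It is characterized by $p\ge0$ and $x-Lp\le s\mathbf 1$, with equality on the support of $p$. It is the gradient of the convex function $\phi_s$ on $\mathbb H$. Moreover, $\|p_s(x)\|_L\le\|x\|_*$, and $p_s(x)=0$ for $s\ge\|x\|_\infty$.
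- **(P2)** If $s<s'$, then $A_{s'}(x)\subseteq A_s(x)$.
- **(P3)** $\langle p_s(x),Lp_{s'}(-x)\rangle\le0$ for all $s,s'>0$.

*Proof.* Subtracting $\min_\kappa p_\kappa$ from all coordinates raises the objective by $sn\min_\kappa p_\kappa$. So we may restrict (6) to vectors with minimum zero, for which $\|p\|_\infty\le\sqrt n\|p\|_L$. This gives existence, and strict concavity modulo constants gives uniqueness.

The characterization is the Karush–Kuhn–Tucker system. It shows that $p_s=0$ for $s\ge\|x\|_\infty$ and that $\|p_s\|_L^2=\langle x-s\mathbf 1,p_s\rangle\le\|x\|_*\|p_s\|_L$. Uniqueness and local boundedness give continuity, and Danskin's theorem gives the gradient.

For (P2), let $y=(p_{s'}-p_s)_+$. On the support of $y$ we have $Lp_{s'}=x-s'\mathbf 1\le Lp_s$. By (5), $\|y\|_L^2\le\langle y,L(p_{s'}-p_s)\rangle\le0$. Hence $y$ is constant, and since it vanishes somewhere, $y=0$.

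For (P3), let $p=p_s(x)$, $q=p_{s'}(-x)$ and $y=\min\{p,q\}$. On the support of $y$ we have $L(p+q)=-(s+s')\mathbf 1$. Together with (5), this shows that each term on the right of
$$\langle p,Lq\rangle=\langle p-y,L(q-y)\rangle+\langle y,L(p+q)\rangle-\|y\|_L^2$$
is nonpositive. ∎

### B. Inventory prices

Given the real-time storage $B$, set
$$h=2\ln(100n^5),\qquad \Lambda=\frac{\sigma W}{4n^{5/2}B^2},\qquad g(s)=\Lambda(e^{hs/B}-1).$$
Define
$$P^+(x)=\int_0^\infty g(s)p_s(x)\,ds,\qquad P(x)=P^+(x)-P^+(-x). \tag{7}$$
By (P1), $P$ is the gradient on $\mathbb H$ of the convex potential
$$\phi(x)=\int_0^\infty g(s)\big(\phi_s(x)+\phi_s(-x)\big)\,ds,$$
which satisfies $\phi\ge0$ and $\phi(0)=0$.

### C. Sensitivity analysis

**Lemma 3.2.** Let $x,y\in\mathbb H$ satisfy $\|x\|_\infty\le B$ and $\|y-x\|_\infty\le b\le B/h$. Then
$$\|P(y)-P(x)\|_L^2\le12\Big(\frac{hb}B\Big)^2\Big(\|P(x)\|_L^2+\frac{\sigma^2W^2}{n^2}\Big).$$

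The proof shows that no bounded perturbation moves $P^+$ faster than a uniform shift of the level $s$. Because the weight is exponential, such a shift essentially rescales $P^+$.

*Proof.* For $A\subsetneq\mathbb S$, let $G_A$ be the inverse of the principal submatrix of $L$ on $A$, extended by zeros. Its entries are nonnegative by the maximum principle.

By (P1), $p_s(x)=G_A(x-s\mathbf 1)$ whenever $A_s(x)=A$. The pairs $(x,s)$ with a given support are described by linear inequalities, so they form a convex set. Consequently, along any segment, $p_s(x)$ is continuous and piecewise affine with finitely many pieces.

**Claim 1:** If $\|e\|_\infty\le1$, then for every $x\in\mathbb H$,
$$\Big\|\int_0^\infty g(s)G_{A_s(x)}e\,ds\Big\|_L\le\Big\|\int_0^\infty g'(s)p_s(x)\,ds\Big\|_L. \tag{8}$$

If $A'\subseteq A$, then $LG_Ae=e$ on $A'$. Therefore
$$\langle LG_Ae,G_{A'}e\rangle=\langle e,G_{A'}e\rangle\le\langle\mathbf 1,G_{A'}\mathbf 1\rangle=\langle LG_A\mathbf 1,G_{A'}\mathbf 1\rangle.$$
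Expand the square of the left side of (8) as a double integral. By (P2), the last inequality applies to every pair of levels. So the left side can only increase when $e$ is replaced by $\mathbf 1$. Finally, $G_{A_s(x)}\mathbf 1=-\partial_sp_s(x)$ for all but finitely many $s$. Integration by parts, with $g(0)=0$, proves the claim.

**Claim 2:** $\|P^+(y)-P^+(x)\|_L\le\frac{2hb}B\big(\|P^+(x)\|_L+\frac{\sigma W}{2n}\big)$.

Put $e=(y-x)/b$ and $x_r=x+re$ for $0\le r\le b$, so that $\|x_r\|_\infty\le2B$. By Fubini's theorem,
$$P^+(x_\tau)-P^+(x)=\int_0^\tau\!\int_0^\infty g(s)G_{A_s(x_r)}e\,ds\,dr.$$
We have $g'=\frac hB(g+\Lambda)$. By (P1) and (1),
$$\Lambda\int_0^\infty\|p_s(x_r)\|_L\,ds\le2\Lambda n^{3/2}B^2=\frac{\sigma W}{2n}.$$
Claim 1 now gives
$$\|P^+(x_\tau)-P^+(x)\|_L\le\frac hB\int_0^\tau\Big(\|P^+(x_r)\|_L+\frac{\sigma W}{2n}\Big)dr.$$
The claim follows from Gronwall's inequality and $e^t-1\le2t$ on $[0,1]$.

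Apply Claim 2 also to $-x$ and $-y$. By (P3),
$$\|P^+(x)\|_L^2+\|P^+(-x)\|_L^2\le\|P(x)\|_L^2.$$
Hence $\|P(y)-P(x)\|_L\le\frac{2hb}B(\sqrt2\|P(x)\|_L+\sigma W/n)$. Squaring and using the Cauchy–Schwarz inequality completes the proof. ∎

## IV. Real-time coordination by inventory prices

### A. Algorithm statement

We keep the instantaneous game of [1] but replace its balance constraint by a price.

> **Algorithm 1. Priced real-time game.** At each time $t\ge0$:
>
> 1. Each player $i$ computes $P^{[i]}=P(x^{[i]}(t))$ from its own inventory.
> 2. The players form the game with costs $f_i(z^{[i]})+\langle P^{[i]},Mz^{[i]}\rangle$ and shared constraint (2).
> 3. They implement its equilibrium with a common multiplier for (2), which is the unique minimizer of the sum of these costs.

By (P2), the map $s\mapsto p_s(x)$ has at most $n$ affine pieces, so (7) can be evaluated exactly. We assume that the instantaneous game is solved exactly. Tracking its solution is a separate question, of the kind studied in [1].

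### B. The closed-loop system and its performance analysis

**Theorem 4.1.** Suppose Assumptions 2.1 and 2.2 hold. For every command $U$, Algorithm 1 generates a unique plan, and $\|x^{[i]}(t)\|_\infty<B$ for all $i$ and $t$. For every $\lambda\ge h$, this plan is a $(\delta,B/\lambda)$-equilibrium with
$$\delta=\frac{30\sigma^2W^2}\rho\Big(\frac h\lambda\Big)^2.$$

**Remark 4.1.** No station ever becomes empty or full, and the algorithm does not need to know $\lambda$. For $\mathcal C_i(\alpha)=\sigma\alpha^2/2$, the rebalancing cost rate is $\|P^{[i]}\|_L^2/(2\sigma)$. Inequality (10) below then bounds the gain from deviating by a fraction $O((\sigma/\rho)(\ln n/\lambda)^2)$ of the rebalancing cost actually paid, apart from a term smaller than $\delta|I|T/n^2$.

*Proof.* The minimizer in Step 3 is continuous in $U$ and, by strong convexity, Lipschitz in the prices. By Lemma 3.2, $P$ is Lipschitz on $\{\|x\|_\infty\le B\}$. So the closed loop has a unique Carathéodory solution until it reaches the boundary of this box. We proceed by three claims, dropping the index $i$ where possible.

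**Claim 1:** For almost every $t$,
$$\tfrac d{dt}\phi(x)\le W\|P(x)\|_L-\tfrac1\sigma\|P(x)\|_L^2. \tag{9}$$

The rate $\alpha_{\kappa\kappa'}$ minimizes $\mathcal C_i(\alpha)-\alpha d$ over $\alpha\ge0$, where $d=P_\kappa-P_{\kappa'}$. It is zero if $d\le0$ and at least $(d-c_0)/\sigma$ otherwise. Hence
$$\sum_{(\kappa,\kappa')}\alpha_{\kappa\kappa'}(P_\kappa-P_{\kappa'})\ge\tfrac1\sigma\big(\|P\|_L^2-c_0\sqrt{|\mathcal E|}\,\|P\|_L\big).$$
The derivative of $\phi$ equals $\langle P,w(\beta)\rangle$ minus this sum, so Assumption 2.2 gives (9).

**Claim 2:** $\|x(t)\|_\infty<B$ for all $t$.

Put $\bar\phi=\frac12\sigma Wn^{3/2}B$. Inside the box, convexity and (1) give
$$\phi(x)\le\langle P(x),x\rangle\le\tfrac12n^{3/2}B\|P(x)\|_L.$$
Thus $\phi>\bar\phi$ forces $\|P\|_L>\sigma W$, and then $\phi$ decreases by (9). It follows that $\phi\le\bar\phi$ up to and including any first time at which the boundary is reached.

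On the other hand, suppose $|x_\kappa|=B$. Testing (6) with vectors supported at $\kappa$ gives $\phi_s(x)+\phi_s(-x)\ge(B-s)^2/(2n)$ for $s\le B$. Integrating over $[B/2,B]$ yields
$$\phi(x)\ge\Lambda(e^{h/2}-1)\frac{B^3}{48n}=\frac{100n^5-1}{96n^5}\,\bar\phi>\bar\phi.$$
So the boundary is never reached.

**Claim 3:** Every deviation in Definition 2.1 with $b=B/\lambda$ satisfies
$$\sum_{i\in I}\int_0^T\!\big(f_i(z^{[i]})-f_i(\hat z^{[i]})\big)dt\le\frac{24h^2}{\rho\lambda^2}\sum_{i\in I}\int_0^T\!\Big(\|P^{[i]}\|_L^2+\frac{\sigma^2W^2}{n^2}\Big)dt. \tag{10}$$

Let $\Delta_i=z^{[i]}-\hat z^{[i]}$ and $y_i=x^{[i]}-\hat x^{[i]}$, so that $\dot y_i=M\Delta_i$. Since $\hat z(t)$ is feasible in Step 3, strong convexity gives
$$\sum_{i\in I}\big(f_i(z^{[i]})-f_i(\hat z^{[i]})\big)\le\sum_{i\in I}\Big(-\langle P^{[i]},M\Delta_i\rangle-\frac\rho2\|\Delta_i\|_2^2\Big).$$
By (3), the $i$-th term on the right is at most
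$$-\tfrac d{dt}\phi(y_i)+2\|P(y_i)-P^{[i]}\|_L\|\Delta_i\|_2-\tfrac\rho2\|\Delta_i\|_2^2\le-\tfrac d{dt}\phi(y_i)+\tfrac2\rho\|P(y_i)-P^{[i]}\|_L^2.$$
Apply Lemma 3.2 and integrate. Since $\phi(y_i(0))=0$ and $\phi\ge0$, we obtain (10).

Finally, (9) implies $\frac d{dt}\phi\le\frac\sigma2W^2-\frac1{2\sigma}\|P\|_L^2$, so $\int_0^T\|P^{[i]}\|_L^2\,dt\le\sigma^2W^2T$. Substituting this into (10) and using $n\ge2$ proves the theorem. ∎

**Remark 4.2.** Linear backpressure, $\dot x=w-\gamma Lx$, needs exponentially more storage on a path. The constant demand of norm $W$ between the endpoints has steady state $\|x\|_\infty=W\sqrt{n-1}/(2\gamma)$. Feasibility therefore requires $\gamma\ge W\sqrt{n-1}/(2\lambda b)$.

Let $v$ be the top eigenvector of $L$, with eigenvalue $\mu\ge2$, normalized so that $\|v\|_2^2=n/2$ and $\|v\|_\infty\le1$. With $\omega=W/(b\|v\|_*)$, a clairvoyant plan absorbs the demand $b\omega v\cos\omega t$ at no cost. Backpressure pays $\frac12W^2\gamma^2\mu^2/(\gamma^2\mu^2+\omega^2)$ on average. This is at least $W^2/4$ whenever $\lambda\le(n-1)/2$.

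## V. The limits of real-time play

### A. The price of real-time play

**Theorem 5.1.** There are absolute constants $c,C,n_0>0$ such that, for every connected graph $\mathcal G$ with $n\ge n_0$ stations and every $1\le\lambda\le n$,
$$c\min\Big\{1,\Big(\frac{\ln n}\lambda\Big)^2\Big\}\le R(\mathcal G,\lambda)\le C\min\Big\{1,\Big(\frac{\ln n}\lambda\Big)^2\Big\}. \tag{11}$$
Moreover, for every $\eta\in(0,1)$ there is $c_\eta>0$ such that
$$R(\mathcal G,\lambda)\ge1-\eta\quad\text{whenever }1\le\lambda\le c_\eta\ln n. \tag{12}$$

**Remark 5.1.** Along any sequence of growing networks, $R\to1$ if $\lambda/\ln n\to0$, and $R\to0$ if and only if $\lambda/\ln n\to\infty$. In the range covered by (11), a small loss $\varepsilon$ requires, and is achieved by, a storage ratio of order $\ln n/\sqrt\varepsilon$.

*Proof.* The upper bound follows from $R\le1$ and Theorem 4.1, which gives $R\le60(h/\lambda)^2$ for $\lambda\ge h$.

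For the lower bounds we build the demand from martingales. A causal policy can profit only from the start and the end of a martingale, while a clairvoyant plan can profit from its jumps.

Take $b=1$. Let $\chi_1,\dots,\chi_k$ and $\Gamma$ be given by Lemma 7.1 in the Appendix, and put $H=k^{1/8}$. A *pulse* consists of a duration $D\le n^4$, a partition of $[0,D)$ into at most $n^4$ equal cells, and two random functions on a finite probability space:

- The function $\pi$ vanishes outside $[0,D)$ and is constant on cells. Its successive values form a martingale in $[0,H]$ that starts at $1$.
- The function $\theta$ vanishes outside $[0,2D]$, is $H$-Lipschitz, and satisfies $|\theta|\le1$. It may depend on all of $\pi$.

Define the energy and the saving of the pulse by
$$\Pi=\mathbb E\!\int\pi^2\,dt,\qquad S=\Pi-\mathbb E\!\int(\pi-\dot\theta)^2\,dt.$$
Jensen's inequality gives $\Pi\ge D$.

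**Claim 1:** Let $J=\lceil\ln n\rceil$. For $n$ above an absolute constant, every pulse satisfies
$$R(\mathcal G,\lambda)\ge\frac{S-192\lambda-1}{(1+1/J)(1+2/J)\,\Pi}. \tag{13}$$

We may assume that the numerator is positive. Take independent copies $(\pi_j,\theta_j)$ of the pulse, uniform signs $\zeta_j$, and start times $t_j$ uniform on the multiples of the cell length in $[0,JD)$. On a block of length $(J+2)D$, set
$$q(t)=\sum_{j=1}^k\zeta_j\pi_j(t-t_j)\chi_j,\qquad w=Lq,\qquad\hat x(t)=\sum_{j=1}^k\zeta_j\theta_j(t-t_j)L\chi_j.$$
By Lemma 7.1(a), $\hat x$ uses storage $1$. It vanishes at both ends of the block. The signs remove all cross terms in expectation, so
$$\mathbb E\int\big(\|w\|_*^2-\|w-\dot{\hat x}\|_*^2\big)\,dt=S\Gamma,\qquad\mathbb E\|w(t)\|_*^2\le\frac{\Gamma\Pi}{JD}. \tag{14}$$

Choose $W^2=(1+1/J)\Gamma\Pi/(JD)$, which exceeds the last expectation by at least $\Gamma/J^2$. We use McDiarmid's inequality [16]: a function of $k$ independent variables, each of which can change it by at most $d$, exceeds its mean by $a$ with probability at most $\exp(-2a^2/(kd^2))$.

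At a fixed time, $\|w\|_*^2$ is a quadratic form in the variables $\zeta_j\pi_j(t-t_j)\in[-H,H]$. By Lemma 7.1(c), we may take $d=16H^2\Gamma/k$. Call a realization *good* if $\|w\|_*\le W$ throughout the block. A union bound over cells gives
$$\Pr(\text{not good})\le(J+2)n^4\exp\big(-\sqrt k/(128J^4)\big). \tag{15}$$

Now fix a policy and the demand before the block. Give the policy the demand $w$, replaced by zero from the first time at which $\|w\|_*>W$. This modification is causal and admissible. Let $x$ be the resulting trajectory, and define
$$Y=\int\big(\|w\|_*^2-2\langle q,\dot x\rangle-\|w-\dot{\hat x}\|_*^2\big)\,dt.$$
Since $\|w-\dot x\|_*^2\ge\|w\|_*^2-2\langle q,\dot x\rangle$, the excess cost of the policy on a good realization is at least $Y$.

Summation by parts gives
$$\int\langle q,\dot x\rangle\,dt=-\sum_t\langle q(t)-q(t-),x(t)\rangle.$$
Condition on the signs and start times. Every interior jump of a pulse has mean zero given the past, and the past determines $x(t)$. These jumps therefore contribute nothing in expectation. The initial and final jumps each have mean absolute value $1$. By Lemma 7.1(b),
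$$\mathbb E\int\langle q,\dot x\rangle\,dt\le2\lambda\sum_j\|\chi_j\|_1\le96\lambda\Gamma.$$
With (14), this gives $\mathbb EY\ge(S-192\lambda)\Gamma$.

For every realization, Lemma 7.1 gives $\|w\|_*^2\le4H^2\Gamma$, $\|w-\dot{\hat x}\|_*^2\le16H^2\Gamma$ and $|\int\langle q,\dot x\rangle\,dt|\le48(n^4+1)H\lambda\Gamma$. Thus $|Y|/\Gamma$ is bounded by a fixed polynomial in $n$. By (15), for large $n$ the realizations that are not good contribute at most $\Gamma$ to $\mathbb EY$. Hence some good realization has $Y\ge(S-192\lambda-1)\Gamma$.

Choose such a realization in each successive block. This produces an admissible demand and a clairvoyant trajectory on $[0,\infty)$. Dividing the excess cost per block by $W^2(J+2)D$ proves (13).

**Claim 2:** The lower bound in (11) holds.

Let $m=\lfloor\log_2H\rfloor$ and $r=\lceil1600\lambda/m\rceil$. The pulse has stages $\ell=0,\dots,m-1$. Stage $\ell$ consists of $r^2+1$ slots of length $4/d_\ell$, where $d_\ell=2^\ell/(2r)$. It begins with $\pi=2^\ell$, in which case we call it live, or with $\pi=0$.

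Between consecutive slots of the stage, $\pi$ takes a fair step $\pm d_\ell$, unless it has reached $0$ or $2^{\ell+1}$. Between stages $\ell$ and $\ell+1$, it jumps to $2^{\ell+1}$ with probability $\pi/2^{\ell+1}$ and to $0$ otherwise.

This is a martingale of mean one, so stage $\ell$ is live with probability $2^{-\ell}$. During that stage $\mathbb E\pi^2\le2^{\ell+1}$, and the stage lasts at most $16r^32^{-\ell}$. Hence
$$\Pi\le32mr^3.$$

Around each fair step, let $\theta$ be a tent extending half a slot to each side, with peak $-1$ at an upward step and $+1$ at a downward step. Put $\theta=0$ elsewhere. Each tent contributes
$$\int(2\pi\dot\theta-\dot\theta^2)\,dt=2d_\ell-d_\ell=d_\ell.$$
In a live stage, the absorbing values are $2r$ steps from the start. By Kolmogorov's maximal inequality, all $r^2$ steps are taken with probability at least $3/4$. Therefore
$$S\ge\sum_{\ell<m}2^{-\ell}\cdot\tfrac34r^2d_\ell=\tfrac38mr.$$

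Take the shortest slot as the cell. The duration is at most $32r^3$, and there are at most $2^{m+1}r^2$ cells. Both are below $n^4$ for large $n$, so this is a pulse. Since $192\lambda+1\le mr/8$, inequality (13) gives $R\ge1/(256r^2)$ for large $n$. The claim follows because $m$ is at least a constant multiple of $\ln n$.

**Claim 3:** Inequality (12) holds.

Let $K=\lceil4/\eta\rceil$ and $m=\lfloor\log_KH\rfloor$. Stage $\ell=0,\dots,m-1$ now lasts $K^{-\ell}$, and $\pi$ is constant on it. Between stages, $\pi$ is multiplied by $K$ with probability $1/K$ and set to zero otherwise. Then $\Pi=m$.

Let $\dot\theta=\pi$ during the last stage with $\pi>0$, which raises $\theta$ from $0$ to $1$. Let $\dot\theta=-1$ during the following unit of time, and put $\theta=0$ elsewhere. With the shortest stage as the cell, this is a pulse, and
$$\Pi-S=\sum_{\ell\le m-2}K^{-(\ell+1)}K^{\ell}+1\le\frac mK+1.$$
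Thus $(S-192\lambda-1)/\Pi\ge1-1/K-194\lambda/m$. If $c_\eta$ is small enough, the condition $1\le\lambda\le c_\eta\ln n$ makes $n$ large and $\lambda/m$ small, and (13) gives (12). This completes the proof of Theorem 5.1. ∎

### B. Deviations with equal storage

By (12), no policy is close to equilibrium on every demand against deviations with the same storage. For a fixed demand, however, Algorithm 1 can fail at only a few scales of storage.

Fix $U$ and $T$. Let $O(B)$ be the infimum of the total cost on $[0,T]$ over plans in which all players use storage $B$. Let $e(B)$ be the total cost of Algorithm 1 with storage $B$, minus $O(B)$, divided by $N\sigma W^2T/2$. A coalition deviation with storage $B$ yields a plan admissible for $O(B)$. So $e(B)$ bounds the normalized gain of every coalition.

**Corollary 5.1.** For every $\varepsilon\in(0,1)$,
$$\int_0^\infty(e(B)-\varepsilon)_+\frac{dB}B\le\ln\ln n+\tfrac12\ln\frac\sigma{\rho\varepsilon}+O(1).$$
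In the setting of Definition 2.2, on every network, each measurable family of policies indexed by $B$ has a demand and a horizon for which the corresponding integral is at least $(1-\varepsilon-o(1))\ln\ln n$.

*Proof.* Take $\lambda=h\sqrt{60\sigma/(\rho\varepsilon)}$. Theorem 4.1 gives
$$e(B)-\varepsilon\le\frac{O(B/\lambda)-O(B)}{N\sigma W^2T/2}.$$
The function $O$ is nonincreasing. Its total decrease is at most $N\sigma W^2T/2$, because any plan can keep its deliveries and switch to instantaneous balance at the cost (4). So the right side is nonnegative, and its integral against $dB/B$ is at most $\ln\lambda$.

Conversely, average the given policies over $B\in[1,c_\eta\ln n]$ with weight proportional to $dB/B$. The result is a policy with storage $c_\eta\ln n$. By (12), on some demand and horizon its cost exceeds $O(1)$, the optimum with unit storage, by at least $(1-2\eta)W^2T$. By convexity of the cost and monotonicity of $O$, the weighted average of $e(B)$ is at least $1-2\eta$. Since $\eta$ is arbitrary, the result follows. ∎

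### C. Fleets without parking limits

The logarithmic threshold relies on the clairvoyant plan having limited parking. Define $R_{\rm fleet}$ as in Definition 2.2, but require only that vehicle counts be nonnegative. The clairvoyant plan has $F$ vehicles in total, the policy has $\lambda F$, and each chooses its initial placement. The threshold can then be linear in $n$.

**Proposition 5.1.** On the complete graph, for $\lambda\ge1$,
$$1-18\sqrt{\lambda/n}\le R_{\rm fleet}\le(n/\lambda)^2.$$

*Proof.* Here $\|\cdot\|_*$ is a multiple of the Euclidean norm, which we use instead. Write $v,\hat v$ for the vehicle counts, and put $u=w-\dot v$ and $\hat u=w-\dot{\hat v}$.

For the upper bound, start with $B=\lambda F/n$ vehicles per station. Use $u=\gamma x$, where $x=v-B\mathbf 1$ and $\gamma=W/B$. Then $\|x\|_2\le B$, so $v\ge0$. With $\hat x=\hat v-F\mathbf 1/n$, completing the square gives
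$$\|u\|_2^2-\|\hat u\|_2^2\le-\gamma\tfrac d{dt}\|x-\hat x\|_2^2+\gamma^2\|\hat x\|_2^2.$$
The bound follows from $\|\hat x\|_2\le F$.

For the lower bound, we may assume $\lambda\le n/324$. Let $J=\lceil\sqrt{n/\lambda}\rceil\le n/2$, and rescale so that $F=J$ and $W^2=1-1/n$. At the start of each unit period, consider the stations not chosen in the previous $J$ periods. Choose one, say $\kappa$, where the policy holds the fewest vehicles, and set $w=\mathbf 1/n-\mathbf 1_\kappa$.

Then $v_\kappa\le2\lambda J/n$ at the start of the period. Since $\|u\|_2^2\ge W^2+2\dot v_\kappa$, the period costs at least $W^2-4\lambda J/n$. The clairvoyant trajectory
$$\hat v(t)=\frac Fn\mathbf 1-\int_0^J\Big(1-\frac sJ\Big)w(t+s)\,ds$$
is nonnegative and has $\hat u(t)=J^{-1}\int_0^Jw(t+s)\,ds$. The stations chosen in this window are distinct, so $\|\hat u\|_2^2\le1/J$. Hence
$$R_{\rm fleet}\ge1-2(4\lambda J/n+1/J)\ge1-18\sqrt{\lambda/n}.\qquad∎$$

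## VI. Conclusions

We have shown that the price of real-time play is of order $\min\{1,(\ln n/\lambda)^2\}$ on every large network. Instantaneous balance is asymptotically minimax optimal below the logarithmic threshold, and sandpile prices attain the optimal order above it. The constants are not optimized. Travel times, caps on transfers, and deviations that exploit the other players' reactions are not treated.

## VII. Appendix

### An instrumental result

The following lemma finds many weakly interacting demand sites in an arbitrary graph. Its proof removes hubs by harmonic elimination, also known as Kron reduction.

**Lemma 7.1.** If $n$ exceeds an absolute constant, there are $k\in[\sqrt n/11,\,n]$ vectors $\chi_1,\dots,\chi_k\in\mathbb R^{\mathbb S}$ such that $\Gamma=\sum_j\|\chi_j\|_L^2$ is positive and:

- **(a)** $\sum_j|(L\chi_j)_\kappa|\le1$ for every station $\kappa$;
- **(b)** $\sum_j\|\chi_j\|_1\le48\Gamma$;
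- **(c)** $\sum_l|\langle\chi_j,L\chi_l\rangle|\le4\Gamma/k$ for every $j$.

*Proof.* Let $A\subseteq\mathbb S$ have at least two elements, and let $a\in A$. Let $\psi^A_a$ minimize $\|\psi\|_L^2$ subject to $\psi(a)=1$ and $\psi=0$ on $A\setminus\{a\}$, and call the minimum $d_A(a)$. This value does not increase when $A$ shrinks. Testing with $\mathbf 1_a$ gives $d_A(a)\le n$. The Cauchy–Schwarz inequality along a path to another point of $A$ gives $d_A(a)\ge1/n$.

The functions $\psi_a^A$ are nonnegative, sum to $\mathbf 1$, and satisfy $L\psi_a^A=0$ outside $A$. For $\kappa\in A$, we have $(L\psi_a^A)_\kappa=\langle\psi_\kappa^A,L\psi_a^A\rangle$. These numbers are nonpositive for $a\ne\kappa$ and sum to zero over $a$. Hence
$$\sum_{a\in A}|(L\psi_a^A)_\kappa|=\sum_{a\in A}|\langle\psi_\kappa^A,L\psi_a^A\rangle|=2d_A(\kappa),\qquad\kappa\in A. \tag{16}$$

Start from $A_0=\mathbb S$. Let $a_t$ maximize $d_{A_t}$, call the maximum $\gamma_t$, and put $A_{t+1}=A_t\setminus\{a_t\}$. The sequence $\gamma_0,\dots,\gamma_{n-2}$ is nonincreasing and lies in $[1/n,n]$.

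Set $t_0=\lceil\sqrt n\rceil$ and $t_{r+1}=t_r+\lfloor t_r/10\rfloor$. During the first $\lceil2\log_2n\rceil+1$ steps, $t_r=O(n^{0.78})$, so $t_r\le n-2$ for large $n$. The value $\gamma_{t_r}$ cannot halve at every one of these steps. Choose $r$ with $\gamma_{t_{r+1}}\ge\gamma_{t_r}/2$.

Put $A=A_{t_r}$, $\gamma=\gamma_{t_r}$ and $k=t_{r+1}-t_r$, so that $k\ge t_r/11$ for large $n$. Let the $\chi_j$ be the vectors $\psi^A_{a_t}/(2\gamma)$ for $t_r\le t<t_{r+1}$. For these indices, $d_A(a_t)\ge\gamma_t\ge\gamma/2$, and therefore $\Gamma\ge k/(8\gamma)$. Since $d_A\le\gamma$ on $A$, identity (16) gives (a) and (c).

Finally, the sum of the selected functions $\psi^A_{a_t}$ is at most $1$ everywhere. It vanishes except at the $t_r$ removed stations and the $k$ selected ones. Thus
$$\sum_j\|\chi_j\|_1\le\frac{t_r+k}{2\gamma}\le\frac{6k}\gamma\le48\Gamma,$$
which is (b). ∎
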